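# A short proof of the null limit theorem for specification tests with measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Song and Yuan (2025), which describes the null limit of a projected, deconvoluted residual-marked empirical process under ordinary smooth measurement errors. Integration by parts turns the deconvolution kernel into an ordinary kernel, and the sample normal equations cancel the linear parameter estimation effect exactly. These two identities yield a uniform asymptotically linear representation. Weak convergence in the supremum norm then holds whenever the stated Gaussian limit exists in that space. No smoothness of the regressor density and none of the original Lipschitz conditions are needed. The same argument covers polynomial regression functions and proves a corrected version of the companion theorem for Gaussian errors.

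## 1 Introduction

Residual-marked empirical processes are a standard tool for checking regression models; see, e.g., Bierens (1982) and Stute (1997). For mismeasured regressors, tests were developed by Hall and Ma (2007), Otsu and Taylor (2021), and Dong and Taylor (2022). Song and Yuan (2025), hereafter SY, combined deconvolution with the projection of Escanciano and Goh (2014) and Sant'Anna and Song (2019). Their main result, Theorem 3.1, states that estimating the parameter has no first-order effect on the resulting process, and that the process has a Gaussian limit at the parametric rate.

The only proof we know is that of SY, which rests on seven lemmas (D.1, D.3, D.5, D.7, D.9, D.11, and D.14). It integrates Taylor expansions against the deconvolution kernel. The moments of this kernel can diverge as the bandwidth shrinks, and are controlled by further results of Dong and Taylor (2022). The four components of the statistic are then expanded separately in the parameter.

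Our proof avoids both calculations. First, we move the derivatives in the deconvolution kernel onto the function being integrated, after which no negative power of the bandwidth remains. Second, we use the orthogonality of the *sample* projection before expanding anything, so that the projection coefficients only need to be consistent. Two elementary lemmas then reduce the statistic to an i.i.d. sum.

For this sum, SY invoke a Hilbert space central limit theorem, which gives convergence in $L^2$ rather than in the supremum norm. We obtain the supremum norm from Kolmogorov's criterion under a second moment condition. A classical argument for empirical characteristic functions covers all remaining cases in which the limit exists.

The ingredients have earlier sources. Correcting a moment function by a differential operator goes back to Stefanski (1989) and Hong and Tamer (2003). Polynomial reciprocal characteristic functions are exploited by Fan (1995) and Dong and Taylor (2022). Söhl and Trabs (2012) transfer the deconvolution operator to the test function in a uniform central limit theorem. Inequality (A.1) is a form of Koksma's inequality. Lemma C.3 is a marked version of a theorem of Marcus (1981), proved by the averaging method of Fernique (1978) and Marcus and Pisier (1981).

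Section 2 defines the statistic, Section 3 states the theorem, and Section 4 treats unbounded regression functions and Gaussian errors. Section 5 concludes. All proofs are in the appendices.

## 2 The testing framework

### 2.1 The testing problem

We observe $Y$ and $W=X+\epsilon$, where $\epsilon$ has mean zero and a known density $f_\epsilon$. The null hypothesis is
$$H_0:\quad \mathbb E[Y\mid X]=g(X;\theta_0)\ \text{ a.s. for some }\theta_0\in\Theta\subset\mathbb R^d .$$
Write $f^{ft}(t)=\int e^{itx}f(x)\,dx$ and $Q=1/f_\epsilon^{ft}$. Given a kernel $K$ and a bandwidth $b=b_n$, the deconvolution kernel is
$$\mathcal K_b(u)=\frac1{2\pi b}\int e^{-itu}K^{ft}(t)\,Q(t/b)\,dt .$$
For a function $\psi(y,x)$, put
$$T_b\psi(y,w)=\int\psi(y,x)\,\mathcal K_b\Big(\frac{x-w}b\Big)dx,\qquad L_n\psi=\frac1n\sum_{j=1}^nT_b\psi(Y_j,W_j).$$

Let $g_\theta=g(\cdot;\theta)$, $g_0=g_{\theta_0}$, and $e_\xi(x)=e^{i\xi x}$, where $\xi$ ranges over a compact set $\Pi\subset\mathbb R$ with nonempty interior. Dots indicate derivatives in $\theta$, and superscripts $(l)$ indicate derivatives in $x$. The process (2.14) of SY is
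$$S_n^{pro}(\xi,\theta)=L_n[(y-g_\theta)\mathcal P_n],\qquad \mathcal P_n=e_\xi-\dot g_\theta^\top\Delta_n^{-1}(\theta)G_n(\xi,\theta),$$
with $G_n(\xi,\theta)=L_n[\dot g_\theta e_\xi]$ and $\Delta_n(\theta)=L_n[\dot g_\theta\dot g_\theta^\top]$. The population counterparts at $\theta_0$ are
$$G(\xi)=\mathbb E[\dot g_0(X)e^{i\xi X}],\qquad \Delta=\mathbb E[\dot g_0(X)\dot g_0^\top(X)],\qquad \beta(\xi)=\Delta^{-1}G(\xi).$$

### 2.2 An operator approach

Since $L_n$ is linear, the normal equations
$$L_n[\dot g_\theta\,\mathcal P_n]=G_n-\Delta_n\Delta_n^{-1}G_n=0\tag{2.1}$$
hold exactly, at every $\theta$ for which $\mathcal P_n$ is defined.

When $Q$ is a polynomial, let $D=Q(-i\partial_x)$. Leibniz's rule gives
$$D[\phi e_\xi]=e_\xi\sum_{l\ge0}c_l(\xi)\phi^{(l)},\qquad c_l(\xi)=\frac{(-i)^lQ^{(l)}(\xi)}{l!}.\tag{2.2}$$
With the null residual $\rho(y,x)=y-g_0(x)$, define
$$r_\xi=D[\rho e_\xi]-D[\rho\dot g_0]^\top\beta(\xi).\tag{2.3}$$
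The $c_l$ are the coefficients $c_l^{os}$ of SY. Expanding (2.3) by (2.2) shows that $r_\xi(Y,W)$ is their $r_\infty^{os}(Y,W;\xi,\theta_0)$.

## 3 Asymptotic theory

**Assumption 3.1.**

(i) The pairs $(Y_j,W_j)$ are i.i.d., $\mathbb EY^2<\infty$, and $\epsilon$ is independent of $(Y,X)$.

(ii) $\hat\theta_n-\theta_0=o_p(n^{-1/4})$, and $\Delta$ is nonsingular.

**Assumption 3.2.** For some integers $p>\alpha\ge1$:

(i) The function $g$ is three times differentiable in $\theta$ on a convex neighborhood $\mathcal N$ of $\theta_0$. It and its $\theta$-derivatives up to order three are $C^p$ in $x$, with $x$-derivatives of orders $0,\dots,p$ bounded on $\mathbb R\times\mathcal N$. The functions $g_0^{(1)},\dots,g_0^{(p)}$ are integrable.

(ii) $Q$ is a polynomial of degree $\alpha$.

(iii) $\int(1+|u|^p)|K(u)|\,du<\infty$, $\int K=1$, $\int u^lK(u)\,du=0$ for $1\le l<p$, and $K^{ft}$ has compact support.

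(iv) $nb^{2p}\to0$.

These conditions are taken from Assumptions 3.1 and 3.2 of SY. We have dropped their smoothness condition on $f_X$, their four Lipschitz conditions, and their moment condition 3.2(v). We have also slightly relaxed the rate of $\hat\theta_n$.

Two requirements that are tacit in SY are written out. One is the invertibility of $\Delta$, whose inverse appears in their statement. The other is that the derivative bounds hold near $\theta_0$. SY print these bounds at $\theta_0$ but use them on a neighborhood in their Lemma D.3, and Song and Yuan (2026) impose them on a neighborhood explicitly. Example D.2 shows that bounds at $\theta_0$ alone would not suffice.

Let $S_\infty$ be the centered complex Gaussian process whose real and imaginary parts have the same joint covariances as those of $\xi\mapsto r_\xi(Y,W)$. In particular, $\mathbb E[S_\infty(\xi)\overline{S_\infty(\xi')}]=\mathbb E[r_\xi\overline{r_{\xi'}}]$. We write $\Longrightarrow$ for weak convergence in $\ell^\infty(\Pi)$.

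**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 and $H_0$ hold. For both $\theta_n=\hat\theta_n$ and $\theta_n=\theta_0$,*
$$\sup_{\xi\in\Pi}\Big|\sqrt n\,S_n^{pro}(\xi,\theta_n)-\frac1{\sqrt n}\sum_{j=1}^nr_\xi(Y_j,W_j)\Big|=o_p(1).\tag{3.1}$$
*In particular,*
$$\sup_{\xi\in\Pi}\big|S_n^{pro}(\xi,\hat\theta_n)-S_n^{pro}(\xi,\theta_0)\big|=o_p(n^{-1/2}).\tag{3.2}$$
*Moreover, whenever $S_\infty$ has a version with paths in $\ell^\infty(\Pi)$,*
$$\sqrt n\,S_n^{pro}(\cdot,\hat\theta_n)\Longrightarrow S_\infty.\tag{3.3}$$
*Such a version exists if $\mathbb E[(1+Y^2)X^2]<\infty$.*

Statements (3.2) and (3.3) are the two conclusions of SY's Theorem 3.1. The proviso on $S_\infty$ is presupposed by their statement, since (3.3) has no meaning without it. We mention it because it can fail for extremely heavy-tailed regressors (Example D.1), as Csörgő (1981) observed for empirical characteristic functions.

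**Corollary 3.1.** *Under Assumptions 3.1 and 3.2 and $H_0$,*
$$n\int_\Pi|S_n^{pro}(\xi,\hat\theta_n)|^2d\xi\ \xrightarrow{d}\ \int_\Pi|S_\infty(\xi)|^2d\xi .$$
*If $S_\infty$ has a bounded version, then also $\sqrt n\sup_\Pi|S_n^{pro}(\cdot,\hat\theta_n)|\xrightarrow{d}\sup_\Pi|S_\infty|$.*

## 4 Case of unbounded regression functions and Gaussian errors

SY also consider polynomial models, which are unbounded, and Gaussian errors. For the latter, their Theorem 3.2 requires only $b\to0$ and an infinite-order kernel. Example D.3 shows that it is false in that generality. The following conditions give a valid version.

**Assumption 4.1.** For some $q\ge0$, Assumption 3.2(i) holds with bounds $C(1+|x|)^q$ in place of constants and without the integrability requirement, and $\mathbb E[(1+Y^2)(1+|W|)^{4q+2}]<\infty$. In addition, one of the following holds.

(a) Assumption 3.2(ii)–(iv) holds, and $\int|u|^{p+2q+1}|K(u)|\,du<\infty$.

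(b) $Q(t)=e^{\mu t^2}$ with $\mu>0$, $b\to0$, and $K^{ft}$ is smooth, compactly supported, and equal to one near zero. The distributional Fourier transforms of $g_\theta$ and its $\theta$-derivatives, for $\theta\in\mathcal N$, are supported in one compact set. Here we take $p=0$.

Case (b) includes polynomials, trigonometric polynomials, and their products, together with the flat-top kernel used in SY's simulations.

**Theorem 4.1.** *Under Assumptions 3.1 and 4.1 and $H_0$, the process $S_\infty$ has a continuous version and (3.1)–(3.3) hold. In case (b), $r_\xi$ is given by (2.3), with (2.2) read as a convergent series.*

## 5 Conclusion

The null theory of the projected process reduces to one integration by parts and the sample normal equations. This proves the ordinary smooth theorem of SY under fewer conditions, and a corrected form of their supersmooth theorem. We have not addressed their results on power, the bootstrap, or unknown error distributions.

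## References

Bierens, H. J. (1982). Consistent model specification tests. *J. Econometrics* 20, 105–134.

Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley.

Csörgő, S. (1981). Limit behaviour of the empirical characteristic function. *Ann. Probab.* 9, 130–144.

Dong, H. and Taylor, L. (2022). Nonparametric significance testing in measurement error models. *Econometric Theory* 38, 454–496.

Escanciano, J. C. and Goh, S. C. (2014). Specification analysis of linear quantile models. *J. Econometrics* 178, 495–507.

Fan, Y. (1995). Average derivative estimation with errors-in-variables. *J. Nonparametr. Stat.* 4, 395–407.

Fernique, X. (1975). Régularité des trajectoires des fonctions aléatoires gaussiennes. *Lecture Notes in Math.* 480, 1–96.

Fernique, X. (1978). Continuité et théorème central limite pour les transformées de Fourier des mesures aléatoires du second ordre. *Z. Wahrsch. Verw. Gebiete* 42, 57–66.

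Hall, P. and Ma, Y. (2007). Testing the suitability of polynomial models in errors-in-variables problems. *Ann. Statist.* 35, 2620–2638.

Hong, H. and Tamer, E. (2003). A simple estimator for nonlinear error in variable models. *J. Econometrics* 117, 1–19.

Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Ann. Math. Statist.* 40, 633–643.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Marcus, M. B. (1981). Weak convergence of the empirical characteristic function. *Ann. Probab.* 9, 194–201.

Marcus, M. B. and Pisier, G. (1981). *Random Fourier Series with Applications to Harmonic Analysis*. Princeton University Press.

Otsu, T. and Taylor, L. (2021). Specification testing for errors-in-variables models. *Econometric Theory* 37, 747–768.

Sant'Anna, P. H. C. and Song, X. (2019). Specification tests for the propensity score. *J. Econometrics* 210, 379–404.

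Söhl, J. and Trabs, M. (2012). A uniform central limit theorem and efficiency for deconvolution estimators. *Electron. J. Stat.* 6, 2486–2518.

Song, X. and Yuan, J. (2025). Specification tests for regression models with measurement errors. arXiv:2511.04127.

Song, X. and Yuan, J. (2026). Testing heteroskedasticity under measurement error. arXiv:2605.20012.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18, 4335–4358.

Stute, W. (1997). Nonparametric model checks for regression. *Ann. Statist.* 25, 613–641.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

## Appendix A. Definitions and standard facts

Let $\mathbb P_n$ be the sample mean over $(Y_j,W_j)$, and let $\mathbb G_n=\sqrt n(\mathbb P_n-\mathbb E)$. We assume $b\le1$ and fix an interval $J=[-a,a]\supset\Pi$. Constants $C$ do not depend on $n$, $b$, $\xi$, or $\psi$. Put
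$$F(y,x)=1+|y|,\qquad \|\psi\|=\max_{0\le l\le p}\ \sup_{y,x}\frac{|\psi^{(l)}(y,x)|}{F(y,x)} .$$
For functions of $x$ alone, this is the usual $C^p$ norm.

If $\eta\in C^1$ has an integrable derivative, then $\mathbb G_n\eta=-\int\eta'(w)\,\mathbb G_n1\{W\le w\}\,dw$. Since $\mathbb E|\mathbb G_n1\{W\le w\}|\le1$, a family of such functions satisfies
$$\mathbb E\sup_t|\mathbb G_n\eta_t|\le\int\sup_t|\eta_t'(w)|\,dw.\tag{A.1}$$

We use the following standard results. The last two are not needed when $\mathbb E[(1+Y^2)X^2]<\infty$.

**(F1)** If $f_\xi$ is uniformly bounded and continuous in $\xi\in\Pi$, then $\sup_\xi|(\mathbb P_n-\mathbb E)f_\xi|\to0$ a.s. (Jennrich, 1969).

**(F2)** Continuous processes $Z_n$ with $Z_n(0)=O_p(1)$ and $\mathbb E|Z_n(\xi)-Z_n(\xi')|^2\le C|\xi-\xi'|^2$ are tight in $C(J)$ (Billingsley, 1968, Theorem 12.3).

**(F3)** Let $f_\xi$ be continuous in $\xi\in J$, with a square integrable envelope. Let $M_n(s)$ be the largest number of the $f_\xi$ that are pairwise more than $s$ apart in $L^2(\mathbb P_n)$. Put $s_n(\delta)=\sup_{|\xi-\xi'|\le\delta}\|f_\xi-f_{\xi'}\|_{L^2(\mathbb P_n)}$. Then
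$$\mathbb E\sup_{|\xi-\xi'|\le\delta}|\mathbb G_n(f_\xi-f_{\xi'})|\le C\,\mathbb E\int_0^{s_n(\delta)}\sqrt{\log M_n(s)}\,ds .$$
This is symmetrization followed by chaining (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.8).

**(F4)** Let a centered real stationary Gaussian process with continuous covariance be a.s. bounded on the rational points of a nondegenerate interval. Let $N_k$ be the least number of closed balls of radius $2^{-k}$ in its $L^2$ distance, centered in $J$, that cover $J$. Then $\sum_{k\ge0}2^{-k}\sqrt{\log N_k}<\infty$ (Fernique, 1975; Ledoux and Talagrand, 1991, Section 13.1).

## Appendix B. Proofs of theorems

**Proof of Theorem 3.1.** Let $v=\theta_n-\theta_0=o_p(n^{-1/4})$. With probability tending to one, $\theta_n\in\mathcal N$. Put $R=g_0-g_{\theta_n}+\dot g_{\theta_n}^\top v$. Taylor's formula in $\theta$ with integral remainder, differentiated in $x$ under the integral sign, gives
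$$\|R\|+\|\dot g_{\theta_n}-\dot g_0-\ddot g_0v\|\le C|v|^2,\qquad \|\dot g_{\theta_n}-\dot g_0\|\le C|v|.\tag{B.1}$$
By Lemma C.1(a), simultaneously for all $\psi$, including those that depend on the sample,
$$|L_n\psi|\le C\|\psi\|\,\mathbb P_nF,\qquad\text{where }\mathbb P_nF=O_p(1).\tag{B.2}$$
All remainders below are uniform in $\xi\in\Pi$.

*Step 1: the projection coefficients.* By (B.1), (B.2), and Lemma C.1(b),
$$G_n(\xi,\theta_n)=\mathbb P_nD[\dot g_0e_\xi]+O_p(|v|+b)=G(\xi)+o_p(1),$$
where the last equality uses (F1) and Lemma C.1(c). The same argument gives $\Delta_n(\theta_n)=\Delta+o_p(1)$. Hence
$$\beta_n(\xi):=\Delta_n^{-1}(\theta_n)G_n(\xi,\theta_n)=\beta(\xi)+o_p(1).$$

*Step 2: the representation.* Write $y-g_{\theta_n}=\rho+R-\dot g_{\theta_n}^\top v$. By (2.1), the last term contributes nothing to the statistic, so
$$S_n^{pro}(\xi,\theta_n)=L_n[\rho e_\xi]-L_n[\rho\dot g_{\theta_n}]^\top\beta_n(\xi)+L_n[R\,\mathcal P_n].$$
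Applying (B.1) and (B.2), we get
$$S_n^{pro}(\xi,\theta_n)=L_n[\rho e_\xi]-\big(L_n[\rho\dot g_0]+L_n[\rho\ddot g_0]v\big)^\top\beta_n(\xi)+O_p(|v|^2).$$
By (C.3), $\sqrt nL_n[\rho\phi]=\mathbb G_nD[\rho\phi]+o_p(1)=O_p(1)$ for $\phi=\dot g_0$ and $\phi=\ddot g_0$. The first term is handled by (C.4), and $\sqrt n|v|^2=o_p(1)$. Therefore
$$\sqrt n\,S_n^{pro}(\xi,\theta_n)=\mathbb G_nr_\xi+o_p(1).$$
Lemma C.1(c) and $H_0$ give $\mathbb Er_\xi=0$. This proves (3.1), and (3.2) follows by subtraction.

*Step 3: weak convergence.* Since $|r_\xi|\le CF$, the finite-dimensional distributions of $\mathbb G_nr_\xi$ converge to those of $S_\infty$. It remains to prove tightness. Put $A=Y-g_0(W)$ and $Z_n(\xi)=\mathbb G_n[Ae^{i\xi W}]$. By (2.2),
$$\mathbb G_nr_\xi=Q(\xi)Z_n(\xi)-\tilde Z_n(\xi),\qquad \tilde Z_n(\xi)=\sum_{l=1}^\alpha c_l(\xi)\,\mathbb G_n[g_0^{(l)}e_\xi]+\mathbb G_nD[\rho\dot g_0]^\top\beta(\xi).$$
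For $1\le l\le\alpha$, inequality (A.1) gives
$$\mathbb E\sup_{|\xi-\xi'|\le\delta}\big|\mathbb G_n[g_0^{(l)}(e_\xi-e_{\xi'})]\big|\le C\int\big(|g_0^{(l)}|+|g_0^{(l+1)}|\big)(w)\,\min\{1,\delta(1+|w|)\}\,dw .$$
The right side does not depend on $n$ and tends to zero with $\delta$. As $c_l$ and $\beta$ are continuous, $\tilde Z_n$ is tight in $C(\Pi)$.

If $\mathbb E[(1+Y^2)X^2]<\infty$, then $\mathbb E[A^2W^2]<\infty$, because $\epsilon$ has a smooth characteristic function and hence a finite variance. Since $\mathbb E|Z_n(\xi)-Z_n(\xi')|^2\le\mathbb E[A^2W^2]\,|\xi-\xi'|^2$, the sequence $Z_n$ is tight by (F2). Thus $S_\infty$ has a continuous version and (3.3) holds.

In general, suppose only that $S_\infty$ has a bounded version. The joint finite-dimensional Gaussian limits satisfy $Z=(S_\infty+\tilde Z)/Q$, and $|Q|\ge1$. Hence $Z$ is a.s. bounded on the rational points of an interval contained in $\Pi$. Lemma C.3 shows that $Z_n$ is tight, which proves (3.3). ∎

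**Proof of Corollary 3.1.** We have $\mathbb E\int_\Pi|r_\xi|^2d\xi<\infty$, so the i.i.d. central limit theorem in the Hilbert space $L^2(\Pi)$ applies to the sum in (3.1). This and the continuous mapping theorem give the first claim. The second follows from (3.3). ∎

**Proof of Theorem 4.1.** Redefine $F(y,x)=(1+|y|)(1+|x|)^{2q+1}$, and use this weight in $\|\cdot\|$. Then
$$F(y,w+bu)\le F(y,w)(1+|u|)^{2q+1},\qquad \mathbb EF(Y,W)^2<\infty,$$
and $\mathbb EF(Y,X)\le\mathbb EF(Y,W)$ by Jensen's inequality. Each function to which $L_n$ is applied in Steps 1 and 2 is a sum of products with at most two factors of growth $(1+|x|)^q$. The norm bounds used there therefore remain valid.

In case (a), the proofs of Lemma C.1 and (C.3) apply with the new $F$. Indeed, $K$ and all $K^{(l)}=K*\chi^{(l)}$ have finite absolute moments of order $p+2q+1$. To obtain (C.4), let $H_n(\xi)=\sqrt nL_n[\rho e_\xi]-\mathbb G_nD[\rho e_\xi]$. Its derivative is the same expression with $ixe_\xi$ in place of $e_\xi$, and $\|\rho xe_\xi\|\le C$. Hence (C.3) gives
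$$\mathbb E\sup_J|H_n|\le\mathbb E|H_n(0)|+\int_J\mathbb E|H_n'(\xi)|\,d\xi\to0 .$$

In case (b), the Fourier transforms in $x$ of all the functions involved are supported in one compact interval. The operator $T_b$ is convolution with a Schwartz function, with Fourier multiplier $K^{ft}(bt)Q(t)$. For $b\le b_0$, say, $K^{ft}(bt)=1$ on a neighborhood of that interval. On these functions we therefore have
$$T_b\psi=T_{b_0}\psi=:D\psi,\qquad \int\psi(y,x+bu)K(u)\,du=\psi(y,x).$$
Lemma C.1(a) holds because $\mathcal K_{b_0}$ is a Schwartz function, and the proof of (C.2) is unchanged. The error terms in Lemma C.1(b), Lemma C.1(c), (C.3), and (C.4) are thus all zero. Formula (2.2) holds because the Taylor series of $Q$ at $\xi$ converges on compact sets together with all its derivatives.

In both cases, Steps 1 and 2 now give (3.1) and (3.2). Finally, Lemma C.1(a) yields
$$\mathbb E\big|\mathbb G_nD[\rho(e_\xi-e_{\xi'})]\big|^2\le C\|\rho(e_\xi-e_{\xi'})\|^2\le C|\xi-\xi'|^2 .$$
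By (F2) and the continuity of $\beta$, the process $\mathbb G_nr_\xi$ is tight in $C(\Pi)$, and (3.3) follows. ∎

## Appendix C. Lemmas and proofs

The first two lemmas are stated under the hypotheses of Theorem 3.1.

**Lemma C.1.** *If $\psi$ is $C^p$ in $x$ and $\|\psi\|<\infty$, then:*

(a) $|T_b\psi|+|D\psi|\le C\|\psi\|F$;

(b) $|T_b\psi-D\psi|\le Cb\|\psi\|F$;

(c) $|\mathbb ET_b\psi(Y,W)-\mathbb E\psi(Y,X)|\le Cb^p\|\psi\|$ *and* $\mathbb ED\psi(Y,W)=\mathbb E\psi(Y,X)$.

**Proof.** Choose a Schwartz function $\chi$ with $\chi^{ft}=1$ on the support of $K^{ft}$. Then $K=K*\chi$, so every derivative of $K$ is integrable and vanishes at infinity. Fourier inversion gives $b\,\mathcal K_b=Q(ib^{-1}\partial_u)K$. Substituting $x=w+bu$ and integrating by parts, we obtain
$$T_b\psi(y,w)=\int D\psi(y,w+bu)K(u)\,du.\tag{C.1}$$
This proves (a). Since $\int K=1$ and $p\ge\alpha+1$, it also proves (b).

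Next, $\mathbb Ee^{it\epsilon/b}=1/Q(t/b)$, so the definition of $\mathcal K_b$ gives $\mathbb E\,\mathcal K_b((z-\epsilon)/b)=b^{-1}K(z/b)$ for every $z$. Conditioning on $(Y,X)$ yields
$$\mathbb ET_b\psi(Y,W)=\mathbb E\int\psi(Y,X+bu)K(u)\,du.\tag{C.2}$$
Taylor's formula and the vanishing moments of $K$ give the inequality in (c). Letting $b\to0$ and using (b) gives the equality. ∎

**Lemma C.2.** *For a fixed $C^p$ function $\phi$ of $x$,*
$$\mathbb E\big|\sqrt nL_n[\rho\phi]-\mathbb G_nD[\rho\phi]\big|^2\le C(b^2+nb^{2p})\|\rho\phi\|^2.\tag{C.3}$$
*Moreover,*
$$\sup_{\xi\in\Pi}\big|\sqrt nL_n[\rho e_\xi]-\mathbb G_nD[\rho e_\xi]\big|=o_p(1).\tag{C.4}$$

**Proof.** The difference in (C.3) equals
$$\mathbb G_n(T_b-D)[\rho\phi]+\sqrt n\,\mathbb ET_b[\rho\phi].$$
The first term has variance at most $Cb^2\|\rho\phi\|^2$ by Lemma C.1(b). The second has modulus at most $C\sqrt nb^p\|\rho\phi\|$ by Lemma C.1(c), because $\mathbb E[\rho(Y,X)\phi(X)]=0$ under $H_0$. This proves (C.3), and reduces (C.4) to a uniform bound on $\mathbb G_n(T_b-D)[\rho e_\xi]$.

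By (C.1) and (2.2),
$$(T_b-D)[\rho e_\xi]=\{K^{ft}(b\xi)-1\}\,D[\rho e_\xi]+\eta_\xi,$$
where
$$\eta_\xi(w)=\sum_{l=0}^\alpha c_l(\xi)\int\{g_0^{(l)}(w)-g_0^{(l)}(w+bu)\}\,e^{i\xi(w+bu)}K(u)\,du .$$
We have $K^{ft}(b\xi)-1=O(b^p)$ and $|\mathbb G_nD[\rho e_\xi]|\le C\sqrt n(\mathbb P_nF+\mathbb EF)$. The first part therefore contributes $O_p(\sqrt nb^p)=o_p(1)$. For the second part, (A.1) gives
$$\mathbb E\sup_\xi|\mathbb G_n\eta_\xi|\le C\sum_{l=0}^{\alpha+1}\int\big\|g_0^{(l)}(\cdot+bu)-g_0^{(l)}\big\|_{L^1}|K(u)|\,du .$$
For $l=0$, the $L^1$ norm is at most $b|u|\,\|g_0^{(1)}\|_{L^1}$. For $l\ge1$, it is bounded and tends to zero by continuity of translation in $L^1$. Dominated convergence completes the proof. ∎

The last lemma is needed only when $\mathbb E[(1+Y^2)X^2]=\infty$. It is classical in substance, and we include a proof to cover the marks.

**Lemma C.3.** *Let $A$ be a real, square integrable function of $(Y,W)$. Let $Z$ be the finite-dimensional Gaussian limit of $Z_n(\xi)=\mathbb G_n[Ae^{i\xi W}]$. If $Z$ is a.s. bounded on the rational points of a nondegenerate interval, then $Z_n$ is tight in $C(J)$.*

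**Proof.** Put $\sigma(t)^2=\mathbb E[A^2|e^{itW}-1|^2]$, and let $\sigma_n(t)^2$ be its sample version. Let $B(\xi)=Z(\xi)+\zeta\,\mathbb E[Ae^{i\xi W}]$, where $\zeta$ is an independent standard normal variable, and let $B^*$ be an independent copy of $B$. The process $\operatorname{Re}B+\operatorname{Im}B^*$ has covariance $\mathbb E[A^2\cos((\xi-\xi')W)]$. It is thus stationary with $L^2$ distance $\sigma(\xi-\xi')$, and (F4) applies to it.

Let $E_k=\{t\in[-2a,2a]:\sigma(t)\le2^{-k}\}$. Since $N_k$ translates of $E_k$ cover $J$, its Lebesgue measure is at least $2a/N_k$. Let $\tau_k$ be twice the average of $\sigma_n$ over $E_k$. Then $\mathbb E\tau_k\le2^{1-k}$, so $\tau_k\to0$ a.s. By Markov's inequality, the set $\{t\in E_k:\sigma_n(t)\le\tau_k\}$ has measure at least $a/N_k$.

Translate this set by points of $J$ that are pairwise more than $2\tau_k$ apart for $\sigma_n$. The translates are disjoint and lie in $[-3a,3a]$. Hence $M_n(s)\le6N_k$ for $s\ge2\tau_k$. For every $m$, (F3) now gives
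$$\mathbb E\sup_{|\xi-\xi'|\le\delta}|Z_n(\xi)-Z_n(\xi')|\le C\,\mathbb E[s_n(\delta)]\sqrt{\log(6N_m)}+C\sum_{k\ge m}2^{-k}\sqrt{\log(6N_{k+1})} .$$
Here $\mathbb E[s_n(\delta)^2]\le\mathbb E[A^2\min(4,\delta^2W^2)]$ for all $n$. Let $\delta\to0$, and then $m\to\infty$ using (F4). ∎

## Appendix D. Examples

These examples explain the formulation of the theorems and play no part in their proofs.

We read SY's Lipschitz conditions as applying to increments of size at most one. If they were imposed for all increments, no density could satisfy them. Indeed, $f_X^{(p)}(z_1)\ne f_X^{(p)}(z_2)$ would force the Lipschitz envelope to be at least $c/(|x-z_1|+|x-z_2|)$, which is not integrable.

In the first two examples, $\Pi=[0,1]$, $\epsilon$ is Laplace, $p=4$, $\theta_0=0$, and $\gamma(x)=e^{-x^2}$. We take $X=\Lambda X_0$, where $X_0$ is standard normal and $\Lambda$ is independent of it, with $\mathbb P(\Lambda>t)=(\log t)^{-1/2}$ for $t\ge e$. All derivatives of $f_X$ are then bounded and integrable. Both examples satisfy SY's printed Assumptions 3.1 and 3.2, read as above.

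**Example D.1 (the limit may be unbounded).** Let $g_\theta=\theta\gamma$, and let $Y$ be standard normal and independent of $X$. Then $A=Y$. For $m\ge3$ and $|t|\ge1/m$,
$$\sigma(t)^2\ge2\big(1-\mathbb Ee^{-\Lambda^2t^2/2}\big)\ge2(1-e^{-1/2})(\log m)^{-1/2}.$$
Thus $\log N_k\ge c\,2^{4k}$ for large $k$, and the series in (F4) diverges. By Step 3 and the first paragraph of the proof of Lemma C.3, $S_\infty$ has no bounded version.

**Example D.2 (bounds at $\theta_0$ do not suffice).** Let $g_\theta(x)=\theta\gamma(x)+\theta^4x$, $Y=0$, and $\hat\theta_n=n^{-1/2}$. Then $S_n^{pro}(\cdot,\theta_0)=0$. Since $g_\theta=\frac34\theta\gamma+\frac14\theta\dot g_\theta$, identity (2.1) gives, at $\theta=\hat\theta_n$,
$$\sqrt n\,S_n^{pro}(0,\theta)=-\frac34\Big\{L_n\gamma-\frac{L_n[\gamma\dot g_\theta]\,L_n\dot g_\theta}{L_n[\dot g_\theta^2]}\Big\}.$$
Let $M=\max_j|W_j|$, so that $M/n^4\to\infty$ in probability. We have
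$$|L_n[\gamma\dot g_\theta]|\le C,\qquad |L_n\dot g_\theta|\le C+4M,\qquad L_n[\dot g_\theta^2]\ge16M^2/n^4-C.$$
The fraction therefore tends to zero, and $\sqrt nS_n^{pro}(0,\hat\theta_n)\to-\frac34\mathbb E\gamma(X)\ne0$ in probability. Hence (3.2) fails.

**Example D.3 (Gaussian errors).** Let $Q(t)=e^{\mu t^2}$, $\Pi=[0,1]$, $Y=X\sim N(0,1)$, $g_\theta(x)=\theta x$, $\hat\theta_n=\theta_0=1$, and $b=4/\log n$. Take $K^{ft}$ even, smooth, compactly supported, and equal to $1-e^{-1/|t|}$ near zero. SY's Assumptions 3.1 and 3.3 hold. The function
$$T_b[\rho e_\xi](y,w)=(y+i\partial_\xi)\{K^{ft}(b\xi)Q(\xi)e^{i\xi w}\}$$
has variance bounded in $n$. By (C.2), its mean at $\xi=1$ is $ib\,e^{-1/2}(K^{ft})'(b)$, which has modulus $e^{-1/2}n^{-1/4}/b$ for large $n$. On the other hand, $T_b[\rho\dot g_0]=yw-w^2+2\mu$ is centered and $\beta_n(1)=O_p(1)$, so the projection term is $O_p(n^{-1/2})$. Hence $\sqrt n\,|S_n^{pro}(1,\hat\theta_n)|\to\infty$ in probability, contrary to SY's Theorem 3.2.
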